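# An Out-of-Sample Risk Comparison of PCA Least Squares and Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dhillon, Foster, Kakade and Ungar proved that, for a fixed design, least squares on the top principal components (PCA-OLS) has at most 4 times the risk of ridge regression (RR). We compare the same two estimators, with the same parameter, on new data. For Gaussian covariates the ratio of expected risks is at most 36, for every sample size, dimension, covariance, signal and noise level. The factor 4 fails in this setting: no constant below 8 is valid. A constant bound also holds for a class of non-Gaussian covariates with dependent coordinates. The best earlier random design comparison needs a bounded signal-to-noise ratio and a threshold tuned to the instance, and holds only with probability 0.99.

## 1. Introduction

Let the rows of $\mathbf X\in\mathbb R^{n\times p}$ be independent copies of a centered random vector $x$ with covariance $\Sigma$. After restricting to its range, we may take $\Sigma$ invertible. The labels are
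$$Y=\mathbf X\beta+\epsilon,\qquad \mathbb E[\epsilon\mid\mathbf X]=0,\qquad \operatorname{Cov}(\epsilon\mid \mathbf X)=\sigma^2I,$$
with $\sigma\ge0$. Writing $\|w\|_\Sigma^2=w^\top\Sigma w$, the expected excess loss of an estimator at a new point is
$$\operatorname{Risk}(\hat\beta)=\mathbb E\|\hat\beta-\beta\|_\Sigma^2 ,$$
where both $\mathbf X$ and $\epsilon$ are averaged over.

Let $\hat\Sigma=\mathbf X^\top\mathbf X/n$ have eigenvalues $\lambda_j$ and orthonormal eigenvectors $\psi_j$. An estimator $\hat\beta=g(\hat\Sigma)\mathbf X^\top Y/n$ satisfies
$$\operatorname{Risk}(\hat\beta)=\underbrace{\frac{\sigma^2}{n}\,\mathbb E\sum_j\lambda_j\,g(\lambda_j)^2\|\psi_j\|_\Sigma^2}_{\text{Variance}}+\underbrace{\mathbb E\|(I-\hat\Sigma g(\hat\Sigma))\beta\|_\Sigma^2}_{\text{Bias}}.\tag{1}$$

Dhillon et al. (2013) measure the error with $\hat\Sigma$ in place of $\Sigma$. The bias is then a sum over $j$, and their factor 4 follows term by term. Here $\Sigma$ and $\hat\Sigma$ do not commute, so the bias needs a different argument.

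Our argument requires only integration by parts. A symmetric matrix function $K$ is a *Stein kernel* of $z=\Sigma^{-1/2}x$ if
$$\mathbb E[z^\top F(z)]=\mathbb E\operatorname{tr}\big(K(z)\nabla F(z)\big)$$
for all smooth, compactly supported $F:\mathbb R^p\to\mathbb R^p$ (see, e.g., Ledoux et al., 2015). We call the design **$\omega$-regular** if it has a Stein kernel with
$$\omega_-I\preceq K(z)\preceq\omega_+I,\qquad 0<\omega_-\le1\le\omega_+,\qquad \omega=\omega_+/\omega_- .$$

Gaussian designs have $K=I$. Any mixture of centered Gaussians with covariances between $\omega_-\Sigma$ and $\omega_+\Sigma$ is regular: take $K(z)$ to be the posterior mean of the whitened covariance. Another example is a $z$ with independent coordinates whose densities $f_j$ are within constant factors of the standard normal density. There $K$ is diagonal, with entries $\int_{z_j}^\infty tf_j(t)\,dt/f_j(z_j)$.

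### 1.1 The Training Error of Ridge Regression (RR)

For $\lambda>0$, the ridge estimator (Tikhonov, 1963) is
$$\hat\beta_\lambda=(\hat\Sigma+\lambda I)^{-1}\mathbf X^\top Y/n .$$
Put $R=\lambda(\hat\Sigma+\lambda I)^{-1}$. On noiseless labels, RR has test error $\|R\beta\|_\Sigma^2$ and training error $\|R\beta\|_{\hat\Sigma}^2$. The largest factor by which the regularized sample norm understates the population norm is
$$m_\lambda=\sup_{w\ne0}\frac{\|w\|_\Sigma^2}{\|w\|^2_{\hat\Sigma+\lambda I}} .$$
This factor can be arbitrarily large, for example when $p\ge n$ and $\lambda$ is small. Our main tool says that the training error is then small enough to compensate.

**Lemma 1.** *For all $n,p,\Sigma,\beta$ and $\lambda>0$,*
$$\mathbb E\big[m_\lambda\|R\beta\|^2_{\hat\Sigma}\big]\le C\,\mathbb E\|R\beta\|_\Sigma^2,$$
*with $C=25/2$ for Gaussian designs and $C=225\,\omega^4$ for $\omega$-regular designs.*

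We prove this in the Appendix. The proof combines integration by parts (Stein, 1981; Haff, 1979) with a version of the spectral barrier of Batson et al. (2012), which Srivastava and Vershynin (2013) applied to sample covariances.

## 2. Least Squares with Sample PCA (PCA-OLS)

For a threshold $t>0$, least squares on the sample principal components with eigenvalue at least $t$ gives
$$\hat\beta_{PCA,t}=\sum_{j:\lambda_j\ge t}\frac{\psi_j\psi_j^\top}{\lambda_j}\,\frac{\mathbf X^\top Y}{n}.$$
The choice $t=\lambda$ is the estimator of Dhillon et al. (2013).

The closest earlier result is due to Kim et al. (2026). For Gaussian designs with $\|\beta\|_\Sigma^2\le b\sigma^2$ and $n\ge n_0(b)$, they show that with probability $0.99$ over $\mathbf X$, the conditional risk at the best threshold is at most an unspecified constant $c_0(b)$ times the risk of RR.[^1] The next theorem removes the conditions on the noise and on $n$. It holds in expectation, and both its threshold and its constant are explicit.

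[^1]: Their result is broader than ours in other respects. It allows any monotone spectral filter in place of RR. Building on the comparison of gradient descent with RR by Wu et al. (2026), they also treat independent, symmetric, sub-Gaussian coordinates at bounded signal-to-noise ratio.

**Theorem 2 (Out-of-Sample Risk Inflation).** *For every Gaussian design and all $n,p\ge1$, $\beta\in\mathbb R^p$, $\sigma\ge0$ and $\lambda>0$,*
$$\operatorname{Risk}(\hat\beta_{PCA,\lambda})\le36\,\operatorname{Risk}(\hat\beta_\lambda),$$
*and 36 cannot be replaced by any number below 8. For $\omega$-regular designs, the inequality holds with $500\,\omega^4$ in place of 36.*

**Proof.** We treat every threshold $0<t\le\lambda$. Let $k=1+\lambda/t\ge2$.

If $\lambda_j\ge t$, then $1/\lambda_j\le k/(\lambda_j+\lambda)$. By (1), the variance of PCA-OLS is at most $k^2$ times that of RR. This step is the same as for a fixed design.

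The bias of PCA-OLS is $\mathbb E\|P\beta\|_\Sigma^2$, where $P=\sum_{j:\lambda_j<t}\psi_j\psi_j^\top$. Let $P_j$ and $R_j$ be the eigenvalues of $P$ and $R$ on $\psi_j$. Then
$$(\lambda_j+\lambda)(P_j-R_j)^2=\lambda_jR_j^2\times\begin{cases}1+\lambda/\lambda_j&\text{if }\lambda_j\ge t,\\ \lambda_j(\lambda_j+\lambda)/\lambda^2&\text{if }\lambda_j<t.\end{cases}$$
The last factor is at most $k$ in both cases. Hence, for every sample,
$$\|(P-R)\beta\|_\Sigma^2\le m_\lambda\|(P-R)\beta\|^2_{\hat\Sigma+\lambda I}\le k\,m_\lambda\|R\beta\|_{\hat\Sigma}^2 .$$
Lemma 1 and the triangle inequality in $L^2$ give
$$\mathbb E\|P\beta\|_\Sigma^2\le(1+\sqrt{kC})^2\,\mathbb E\|R\beta\|_\Sigma^2.$$
Combining bias and variance,
$$\operatorname{Risk}(\hat\beta_{PCA,t})\le\max\big\{k^2,\,(1+\sqrt{kC})^2\big\}\operatorname{Risk}(\hat\beta_\lambda).\tag{2}$$
For $t=\lambda$ we have $k=2$. The factor is then $36$ when $C=25/2$, and it is $(1+15\sqrt2\,\omega^2)^2\le500\,\omega^4$ when $C=225\,\omega^4$. The example giving the lower bound 8 is in the Appendix. ∎

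The theorem also applies when $\lambda$ is selected on independent data. If the noise satisfies only $\sigma^2I\preceq\operatorname{Cov}(\epsilon\mid\mathbf X)\preceq c\,\sigma^2I$, the variance factor becomes $4c$ and the bias is unchanged. The Gaussian constant is then $\max\{36,4c\}$.

## 3. Examples

**Smaller thresholds have an exact constant.** If $t\le\lambda/14$, then $k\ge15$ and $1+\sqrt{25k/2}\le k$. So (2) bounds the Gaussian risk ratio by $(1+\lambda/t)^2$.

This is the exact worst case. Take $p=1$, $\beta=0$, $\sigma>0$ and $\Sigma=s>t$. By (1) and bounded convergence, the ratio tends to $(1+\lambda/s)^2$ as $n\to\infty$. Now let $s\downarrow t$.

**Some condition on the design is necessary.** Let $x$ be uniform on the four points $\pm(1,0)$ and $\pm T(1,-1)$, with $T>0$. This is a linear image of two independent random signs. Take $n=1$, $\lambda=1$, $\sigma=0$ and $\beta=(2,1)$.

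If the training point is $\pm(1,0)$, then $R\beta=(1,1)$ and RR has test error $1/2$. Otherwise $\|R\beta\|^2\le5$ and $|\langle T(1,-1),R\beta\rangle|=T/(1+2T^2)\le1$, so its test error is at most 3. The risk of RR is therefore at most 2.

On the training point $\pm(1,0)$, the vector $P\beta$ is $(0,1)$ or $(2,1)$. In either case the test error is at least $T^2/2$. Thus PCA-OLS has risk at least $T^2/4$ at every threshold, and the ratio is unbounded.

## 4. Conclusion

For Gaussian and $\omega$-regular designs, discarding the sample principal components below $\lambda$ costs at most a constant factor over ridge regression on new data, at every noise level and sample size. For thresholds $t\le\lambda/14$ we found the exact Gaussian constant. At $t=\lambda$ it lies between 8 and 36, so it is at least twice the fixed design constant. We have not determined its exact value.

## Appendix A.

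**Proof of Lemma 1.** We may assume $\beta\neq0$. Matrix norms without a subscript are operator norms.

*Step 1: Whitening.* Let $Z=\mathbf X\Sigma^{-1/2}$, with rows $z_i$, and put
$$A=Z^\top Z+n\lambda\Sigma^{-1},\qquad M=A^{-1},\qquad b=\Sigma^{1/2}R\beta=Mb_0,$$
where $b_0=n\lambda\Sigma^{-1/2}\beta$ is deterministic. Since $m_\lambda=n\|M\|$, the claim is
$$\mathbb E\big[\|M\|\,\|Zb\|^2\big]\le C\,\mathbb E\|b\|^2 .$$

*Step 2: A barrier.* Let $a=1+\operatorname{tr}M$. Define $\ell\in(0,\lambda_{\min}(A))$ and $N=(A-\ell I)^{-1}$ by
$$\operatorname{tr}N-\operatorname{tr}M=a.$$
As a function of $\ell$, the left side increases from $0$ to $\infty$ with positive derivative. So $\ell$ is unique and smooth in $Z$. Set
$$U=\ell M,\quad V=\ell N,\quad \tau=\ell a,\quad q=\operatorname{tr}V^2,\quad \phi=\frac2{1+2\tau},\quad \eta=\tau\phi=1-\frac\phi2,$$
$$\Gamma=\frac{V-U}\tau=\frac{N-M}a,\qquad L=\frac{V^2-2U^2}q,\qquad \Lambda=L-\frac{U^2}\tau .$$

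These matrices share an eigenbasis. Denote the eigenvalues of $U,V,\Gamma,L,\Lambda$ by $u_j,v_j,\gamma_j,L_j,\Lambda_j$, with $u_1$ the largest $u_j$. Since $v_j=u_j/(1-u_j)$, we have $v_j/u_j=1+v_j$ and $\gamma_j=u_jv_j/\tau$. By construction,
$$\sum_j\gamma_j=1,\qquad \ell+\sum_ju_j=\tau,\qquad \ell+\sum_jv_j=2\tau.\tag{3}$$

Because $\sum u_jv_j=\tau>\sum u_j$, we have $v_1>1$. Also $v_1\le2\tau$ and $\tau\ge u_1v_1$. Therefore
$$\tfrac12\le u_1\le\eta\le1,\qquad \tau\ge\tfrac12,\qquad\phi\le1.\tag{4}$$
We will also use
$$2\tau\le q\le\tau(1+v_1),\qquad \phi v_1\le\tfrac98,\qquad 0\le\phi\Big(1-\frac1{2\tau}\Big)\le0.35.\tag{5}$$
For the first of these, $q=\tau+\sum u_jv_j^2$, and Cauchy–Schwarz gives $\tau^2\le(\sum u_j)(\sum u_jv_j^2)$. For the second, $\phi v_1=\phi(u_1v_1+u_1)\le(1-\phi/2)(1+\phi)$. The upper bound in the third is equivalent to $0.7\tau^2-1.65\tau+1\ge0$, and this quadratic has negative discriminant.

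Let $W=Z/\sqrt\ell$, with rows $w_i$. Then $W^\top W\preceq U^{-1}$. So any matrix $G$ with eigenvalues $g_j$ in the common eigenbasis satisfies
$$\|WG\|\le\max_j\frac{|g_j|}{\sqrt{u_j}},\qquad \|WG\|_F^2\le\sum_j\frac{g_j^2}{u_j}.\tag{6}$$
Finally, let
$$Q=\eta\|Wb\|^2 .$$
By (4), $Q\ge\|M\|\|Zb\|^2$. It suffices to prove $\mathbb EQ\le C\,\mathbb E\|b\|^2$.

*Step 3: Integration by parts.* Fix a row and drop its index, writing $z=z_i$, $w=w_i$, $K=K(z_i)$ and $h=z^\top Mz\in[0,1]$. For a vector field $F$, let
$$\mathcal SF=z^\top F-\operatorname{tr}(K\nabla F),$$
with derivatives taken in this row only. For scalar $f$ we have the product rule $\mathcal S(fF)=f\,\mathcal SF-F^\top K\nabla f$.

In a direction $\xi$,
$$dA=\xi z^\top+z\xi^\top,\qquad dM=-M(dA)M,\qquad dN=-N(dA)N+N^2d\ell.$$
Differentiating $\operatorname{tr}N=1+2\operatorname{tr}M$ gives $\nabla\ell=2Lz$. Consequently
$$\nabla\log a=-\frac{2U^2z}{\ell\tau},\qquad \nabla\log\phi=-\frac{2\eta\Lambda z}\ell,\qquad \nabla\|b\|^2=-2(z^\top b)Mb-2(z^\top Mb)b.$$
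The Jacobians we need are
$$\begin{aligned}\nabla b&=-(z^\top b)M-Mzb^\top,\\ \nabla(Mz)&=(1-h)M-Mzz^\top M,\\ \nabla(Nz)&=(1-z^\top Nz)N-Nzz^\top N+2N^2zz^\top L.\end{aligned}$$
With $J=N-M$, they yield
$$\begin{aligned}\mathcal S(bb^\top z)&=(1+\operatorname{tr}KM)(z^\top b)^2-(1-h)b^\top Kb+2(z^\top b)\,b^\top KMz,\\ \mathcal S(Jz)&=(1+\operatorname{tr}KN)z^\top Jz-(1-h)\operatorname{tr}KJ+z^\top(NKN-MKM-2LKN^2)z.\end{aligned}$$
Apply the product rule with $f=\phi$ and $f=\phi\|b\|^2/a$, respectively:
$$\frac{\mathcal S(\phi\,bb^\top z)}\phi=(\ell+\operatorname{tr}KU)(w^\top b)^2-(1-h)b^\top Kb+2(w^\top b)\,b^\top K(U+\eta\Lambda)w,\tag{7}$$
$$\begin{aligned}\frac{\mathcal S(\phi\|b\|^2\Gamma z)}\phi={}&\|b\|^2\big(w^\top Hw-(1-h)\operatorname{tr}K\Gamma\big)\\&+2(w^\top b)\,w^\top\Gamma KUb+2(w^\top Ub)\,w^\top\Gamma Kb,\end{aligned}\tag{8}$$
where
$$H=(\ell+\operatorname{tr}KV)\Gamma+\frac{VKV-UKU-2LKV^2}\tau+2\Gamma K\Big(\eta\Lambda-\frac{U^2}\tau\Big).$$

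Restore the row index and define
$$F_i=\phi\,\big(bb^\top-\omega\|b\|^2\Gamma\big)z_i,\qquad \Delta=\sum_{i=1}^n\mathcal S_iF_i .$$
The quantities $M,N,b,Q,1/\ell,L,\Lambda$ are bounded uniformly in $Z$. This follows from $M\preceq\Sigma/(n\lambda)$, $\operatorname{tr}N=1+2\operatorname{tr}M$, $1/\ell\le2\|M\|$, $\|Zb\|^2\le b_0^\top Mb_0$ and $|L_j|\le v_j^2/q\le1$.

Hence $F_i=O(\|z_i\|)$ and $\nabla F_i=O(1+\|z_i\|^2)$. A smooth cutoff and dominated convergence extend the Stein identity to $F_i$, conditionally on the other rows. Therefore
$$\mathbb E\Delta=0.\tag{9}$$
It remains to bound $\Delta$ from below for every $Z$.

*Step 4: Gaussian designs.* Here $K=I$ and $\omega=1$. The terms containing $1-h$ cancel, because $\operatorname{tr}\Gamma=1$. By (3), (7) and (8),
$$\Delta=Q+2\phi\langle Wb,WGb\rangle-2\phi\langle WUb,W\Gamma b\rangle-\phi\|b\|^2\operatorname{tr}(W^\top W\Gamma B),\tag{10}$$
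where $G$ and $B$ have eigenvalues
$$g_j=u_j(1-\gamma_j)+\eta\Lambda_j,\qquad B_j=2\tau+u_j+v_j-2(1+v_j-\eta)L_j-2(1+\eta)\frac{u_j^2}\tau .$$

We first bound the last two terms of (10). With $s=1+v_j\ge1$, we have $L_j=u_j^2(s^2-2)/q$ and $s(2-s^2)\le1$. Thus
$$-2(s-\eta)L_j\le2u_j^2/q\le u_j^2/\tau.$$
Since $2(1+\eta)\ge3$, this gives
$$B_j\le2\tau+u_j+v_j-2u_j^2/\tau .$$
The right side is nonnegative, because $u_j/\tau\le\phi\le1$. Using $W^\top W\preceq U^{-1}$ and (3)–(5),
$$\begin{aligned}\phi\operatorname{tr}(W^\top W\Gamma B)&\le\frac\phi\tau\sum_jv_j\Big(2\tau+u_j+v_j-\frac{2u_j^2}\tau\Big)\\&\le\phi(4\tau+2+v_1)-\frac{2\phi u_1\gamma_1}\tau\ \le\ \frac{41}8-\frac{\phi\gamma_1}\tau .\end{aligned}$$
By (6), $\|WU\|\le\sqrt{u_1}$ and $\|W\Gamma\|\le\gamma_1/\sqrt{u_1}$, so $|\langle WUb,W\Gamma b\rangle|\le\gamma_1\|b\|^2$. The last two terms of (10) therefore subtract at most
$$\Big[\frac{41}8+2\gamma_1\phi\Big(1-\frac1{2\tau}\Big)\Big]\|b\|^2\le6\|b\|^2 .$$

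For the second term of (10), we claim that
$$\phi|g_j|\le0.9\sqrt{\eta u_j}.\tag{11}$$
Drop the index $j$. From $q\ge2\tau$ and $v\ge u$,
$$-\frac{3u^2}{2\tau}\le\Lambda\le\frac{v^2-4u^2}q .$$
We use $u\le\sqrt{\eta u}$ and check three bounds.

- *Lower bound.* We have $\phi g\ge-\frac32\phi^2u^2\ge-\frac32\phi^2\eta\sqrt{\eta u}\ge-\frac34\sqrt{\eta u}$, since $\phi^2(1-\phi/2)\le\frac12$.

- *Upper bound for $u\le\frac12$.* Here $v\le2u$, so $\Lambda\le0$. Also $\gamma\ge\phi u^2$ and $\eta\ge\frac12$. Hence
$$\phi g\le u\,\phi(1-\phi u^2)\le u(1-u^2)\le\sqrt{2u(1-u^2)}\,\sqrt{\eta u}\le\sqrt{3/4}\,\sqrt{\eta u}.$$

- *Upper bound for $u>\frac12$.* Here $\gamma\ge1/(2\tau)$ and $\eta\le\sqrt{2\eta u}$. Since $q\ge v^2$ and $u\le\eta$, we have $\Lambda\le1-4(1-u)^2\le1-\phi^2$. By (5) and $\phi(1-\phi^2)\le0.385$,
$$\phi g\le0.35\,u+0.385\,\eta\le(0.35+0.385\sqrt2)\sqrt{\eta u}<0.9\sqrt{\eta u}.$$

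This proves (11). With (6) and (10), we conclude that
$$\Delta\ge Q-1.8\sqrt Q\,\|b\|-6\|b\|^2 .$$
Let $y=(\mathbb EQ/\mathbb E\|b\|^2)^{1/2}$. By (9) and Cauchy–Schwarz, $y^2\le1.8y+6$. So $y\le3.51$ and $y^2<25/2$.

*Step 5: Regular designs.* In each row, the terms containing $1-h$ contribute
$$\phi(1-h)\big(\omega\|b\|^2\operatorname{tr}K\Gamma-b^\top Kb\big)\ge0$$
to $\Delta$. The first term of (7), summed over rows, contributes at least $\omega_-Q$.

For the other terms, note that $q\le4\tau^2$, $|L_j|\le v_j^2/q$, and $\sum v_j^4/u_j=\sum v_j^3(1+v_j)\le2q^2$. With (3), (4) and (6), these give
$$\|WU\|_F,\ \|WU^2\|_F\le\sqrt2\,\tau,\qquad \|WV\|_F^2\le8\tau^2,\qquad \|WV^2\|_F\le4\sqrt2\,\tau^2,$$
$$\|WL\|_F,\ \|W\Gamma\|_F\le\sqrt2,\qquad \|W\Lambda\|_F\le2\sqrt2,\qquad \operatorname{tr}(W^\top W\Gamma)\le2 .$$
Apply Cauchy–Schwarz over the rows, using $\|K_i\|\le\omega_+$ and dropping $-UK_iU\preceq0$:
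$$\begin{aligned}
\phi\sum_iw_i^\top H_iw_i&\le\phi\,\omega_+(4\tau+8\tau+16\tau+12)\le40\,\omega_+,\\
2\phi\sum_i|w_i^\top b|\,|b^\top K_i(U+\eta\Lambda)w_i|&\le6\sqrt2\,\omega_+\sqrt Q\,\|b\|,\\
2\phi\sum_i|w_i^\top b|\,|w_i^\top\Gamma K_iUb|&\le2\sqrt2\,\omega_+\sqrt Q\,\|b\|,\\
2\phi\sum_i|w_i^\top Ub|\,|w_i^\top\Gamma K_ib|&\le2\sqrt2\,\omega_+\|b\|^2 .
\end{aligned}$$
The second line uses $\phi\tau=\eta\le\sqrt\eta$, the third uses $\|U\|\le\eta$, and the fourth uses $\|WU\|\le1$. Hence
$$\Delta\ge\omega_-Q-\omega\,\omega_+\big(12\sqrt Q\,\|b\|+43\|b\|^2\big).$$
With $y$ as in Step 4, (9) gives $y^2\le\omega^2(12y+43)$. This forces $y\le15\,\omega^2$. ∎

**The Gaussian risk ratio can approach 8.**

We place the signal on one eigenvalue just below the bulk of the spectrum. Such outliers were studied by Baik and Silverstein (2006), and Green and Romanov (2024) give asymptotic risk formulas for PCA-OLS. We compute this example directly.

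Take $\sigma=0$, $\beta=e_1$ and $\Sigma=\operatorname{diag}(s,1,\dots,1)$. Let $n\to\infty$ with $p/n\to\rho\in(0,1)$, where $0<s<1-\sqrt\rho$. Let $\mu_n=\sum_j(e_1^\top\psi_j)^2\delta_{\lambda_j}$. For any function $f$,
$$\|f(\hat\Sigma)e_1\|_\Sigma^2=\int f^2d\mu_n-(1-s)\Big(\int f\,d\mu_n\Big)^2.\tag{12}$$

Write $\mathbf X=[\sqrt s\,\xi,\ \mathbf X']$ and $S=\mathbf X'\mathbf X'^\top/n$. The theorem of Marchenko and Pastur (1967) gives $\frac1n\operatorname{tr}(S+\lambda I)^{-1}\to1/\kappa$ in probability for each $\lambda>0$, where $\kappa=\kappa(\lambda)>0$ solves
$$\lambda=\Psi(\kappa):=\kappa-\frac{\rho\kappa}{1+\kappa}.$$
The vector $\xi$ is standard Gaussian and independent of $S$. By the Schur complement formula and Chebyshev's inequality,
$$\int\frac{\lambda\,d\mu_n(x)}{\lambda+x}=\frac1{1+\frac sn\xi^\top(S+\lambda I)^{-1}\xi}\longrightarrow r(\lambda):=\frac\kappa{\kappa+s}$$
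in probability. The mean of $\mu_n$ tends to $s$. So $\mu_n$ converges weakly in probability to a probability measure $\mu$ with $\int(\lambda+x)^{-1}d\mu=r(\lambda)/\lambda$.

Let $x_0=-\Psi(-s)>0$. Since $\Psi'>0$ on $[-s,\infty)$, the function $\kappa(\lambda)$ extends analytically to a neighborhood of $[-x_0,\infty)$. On that half-line, the only pole of $r(\lambda)/\lambda$ is at $-x_0$, with residue
$$\alpha=s\Psi'(-s)/x_0 .$$
Thus $\mu$ has an isolated atom of mass $\alpha$ at $x_0$, and no mass below it.

Take $\lambda$ slightly above $x_0$. We have $\int\lambda^2(\lambda+x)^{-2}d\mu=r-\lambda r'$. By (12) and bounded convergence,
$$\operatorname{Risk}(\hat\beta_{PCA,\lambda})\to\alpha-(1-s)\alpha^2,\qquad \operatorname{Risk}(\hat\beta_\lambda)\to r-\lambda r'-(1-s)r^2 .$$
Now let $\lambda\downarrow x_0$.

It remains to choose $\rho$ and $s$. Let $\theta=(\sqrt3-1)/2$, so that $2\theta(1+\theta)=1$. Put $\rho=1-2\delta$ and $s=(1-\theta)\delta$, and let $\delta\downarrow0$. Uniformly for bounded $y$,
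$$\Psi(\delta y)/\delta^2\to y(2+y),\qquad \Psi'(\delta y)/\delta\to2(1+y).$$
Hence $x_0/\delta^2\to1-\theta^2=\theta(2+\theta)$, and so $\kappa(x_0)/\delta\to\theta$. At $\lambda=x_0$ this gives
$$\alpha\to\frac{2\theta}{1+\theta},\qquad r\to\theta,\qquad \lambda r'=\frac{x_0s}{(\kappa+s)^2\Psi'(\kappa)}\to\frac{(1-\theta)^2}2 .$$
Using $(1+\theta)(3\theta-1)=\theta^2$, the risk ratio tends to
$$\frac{2\theta(1-\theta)/(1+\theta)^2}{(1-\theta)(3\theta-1)/2}=\frac4{\theta(1+\theta)}=8 .$$
Every number below 8 is therefore exceeded by some finite Gaussian instance. By (1), it is still exceeded for small enough $\sigma>0$. ∎
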